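\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dav}{d^{\mathrm{av}}_N}
\newcommand{\dqu}{d^{\mathrm{qu}}_N}

\begin{document}
\title{Recording time needed to distinguish a neuron of a\\ linear random network from its mean field limit}
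\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ linear Hopfield neurons with leak rate $\lambda>0$, started at rest and driven by independent Brownian motions. The synaptic weights are $J_{ij}/\sqrt N$, where the $J_{ij}$ are \textit{i.i.d.}, centered, of variance $\sigma^2$, with all moments finite. On a fixed time interval, each neuron converges to a Gaussian process with a Bessel covariance. We ask how long one neuron must be recorded before some statistical test can tell its path from this limit. When the weights are unknown, we prove that the total variation distance passes from $0$ to $1$ at recording times of order $N$ if $\sigma<\lambda$, $N^{4/9}$ if $\sigma=\lambda$, and $N^{2/5}$ if $\sigma>\lambda$. When they are known, the three orders are $N$, $N^{2/5}$ and $N^{1/3}$. The proof combines a moment method for long words with an interpolation between Gaussian covariances.
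\end{abstract}

\noindent{\em AMS Subject Classification (2020)}: 60B20, 60G15, 60K35, 82C32, 92B20

\section{Introduction}
We study how long the mean field description of one neuron of a random network withstands every statistical test. Such descriptions go back to Sompolinsky and co-workers \cite{CS,SCS}, and were made rigorous for Gaussian couplings by Ben Arous and Guionnet \cite{BAG}. For linear interactions, Feng, Shcherbina and Tirozzi \cite{FengST} obtained a Gaussian limit for one coordinate. Faugeras, Soret and Tanr\'e \cite{FST} treated bounded \textit{i.i.d.} weights, with and without noise, and expressed the limiting covariance through the Bessel function $I_0$. Universality for nonlinear models is proved in \cite{DLZ,Touboul}, and Arnese and Hu \cite{AH} give rates of convergence for the quenched law of one spin. These limit theorems concern a fixed time interval.

Results on longer intervals concern the norm of the solution. Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR} showed that, in stable and critical networks, it follows the Bessel formula up to a small power of $N$. For complex Gaussian weights in discrete time, Seleznova \cite{Sel} found that its mean square leaves the mean field value at times of order $\sqrt N$, and Seleznova and D\"ornemann \cite{SD} analyzed its higher moments.

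An observer of one neuron has different information: no other neuron is seen, but a whole path is available. How long must the recording be to reveal that the network is finite? This is a question about total variation on path space, similar in spirit to the one solved by Jiang \cite{Jiang} for the entries of a random orthogonal matrix. To our knowledge it has not been asked for this model. We answer it for the noisy network of \cite{FST}, started at rest, with leak rate $\lambda>0$ and \textit{i.i.d.} centered weights having all moments. The order of the required time is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\sigma<\lambda$ & $\sigma=\lambda$ & $\sigma>\lambda$\\ \hline
\rule{0pt}{13pt}weights unknown (averaged law) & $N$ & $N^{4/9}$ & $N^{2/5}$\\
weights known (quenched law) & $N$ & $N^{2/5}$ & $N^{1/3}$
\end{tabular}
\end{center}
Thus a single neuron of a critical or unstable network reveals the finite size well before time $\sqrt N$. A kurtosis test achieves the optimal order. The same proof finds how far the central limit theorem for the sequence $e_1^{*}J^\ell x$, on which \cite{FST} rests, extends in total variation when $x$ is Gaussian.

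Several tools are borrowed. We use Rota's similarity to a contraction \cite{Rota}. We count words and sentences as in \cite{AGZ,FST}, with a reduction to diagrams and an encoding in the manner of \cite{FS,FK}. The interpolation is a form of Stein's method \cite{NP}, with the approximate integration by parts of \cite{KKP}. That a mixture of Gaussian laws can be much closer to its limit than its components are was exploited for feedforward networks in \cite{FHMNP}. Here the difficulty is that, between the two rows of the table, the components are already almost singular with respect to the limit.

\subsection*{Plan of the paper}
Section~\ref{sec:model} describes the model and expresses the law of a neuron through a contraction. Section~\ref{sec:unstable} treats the case $\sigma\ge\lambda$ (Theorems~\ref{thm:av} and~\ref{thm:qu}), and Section~\ref{sec:stable} the case $\sigma<\lambda$ (Theorem~\ref{thm:stable}).

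\section{Network model}\label{sec:model}
The membrane potentials solve
\begin{equation}\label{eq:model}
\rd V^i(t)=\Big(-\lambda V^i(t)+\frac1{\sqrt N}\sum_{j=1}^NJ_{ij}V^j(t)\Big)\rd t+\gamma\,\rd B^i(t),\qquad 1\le i\le N,
\end{equation}
where the $B^i$ are independent standard Brownian motions. Two hypotheses are in force throughout.
\begin{description}
\item[(H1)] $\lambda>0$, $\gamma\neq0$, and $V^i(0)=0$ for all $i$.
\item[(H2)] The $J_{ij}$ are \textit{i.i.d.} and independent of the noise. Their law does not depend on $N$, is centered, and has variance $\sigma^2>0$ and finite moments of all orders.
\end{description}
The mean field limit of \cite[Theorem 4.1]{FST} is the centered Gaussian process with covariance $\gamma^2\int_0^{s\wedge t}e^{-\lambda(t+s-2u)}I_0\big(2\sigma\sqrt{(t-u)(s-u)}\big)\rd u$. With independent Brownian motions $\beta_\ell$, it can be written
\begin{equation}\label{eq:limit}
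V^{(\infty)}(t)=\gamma\sum_{\ell\ge0}\int_0^te^{-\lambda(t-u)}\frac{(\sigma(t-u))^\ell}{\ell!}\,\rd\beta_\ell(u).
\end{equation}
Let $Q_T$ be its law on $C([0,T])$, and $P^J_T$ the law of $V^1$ on the same interval given $J$. We set
\[
\dav(T)=\dtv(\E P^J_T,Q_T),\qquad \dqu(T)=\E\,\dtv(P^J_T,Q_T).
\]
Both are nondecreasing in $T$, and $\dav\le\dqu\le1$. We say that a distance $d_N$ has \emph{threshold} $N^\alpha$ if $d_N(T_N)\to0$ whenever $T_N/N^\alpha\to0$, and $d_N(T_N)\to1$ whenever $T_N/N^\alpha\to\infty$.

In the proofs we rescale time and potential so that $\sigma=\gamma=1$, and we take $N$ large. The constants $c,C>0$ do not depend on $N$ or $T$. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_q$ for Schatten norms.

We also assume that $|J_{ij}|\le K:=N^{1/100}$, with moments bounded uniformly in $N$. To justify this, choose for each entry, on an enlarged probability space, an event $E\supset\{|J_{ij}|>K\}$ of probability $N^{-3}$. On $E$ replace $J_{ij}$ by $a\pm b$ with a random sign, where $a$ and $b^2$ are its conditional mean and variance. The first two moments are preserved, and $|a\pm b|^q\le2^{q/2}N^3\E|J_{11}|^q$ for every $q\ge2$, which gives the required bounds. The two distances change by at most $1/N$.

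We now solve \eqref{eq:model}. Let $X=J^*/\sqrt N$, where $*$ is the adjoint. On $\cH=L^2([0,T])$ define $Rg(t)=\int_0^te^{-\lambda(t-u)}g(u)\rd u$. Then $R^\ell$ is the convolution with $e^{-\lambda t}t^{\ell-1}/(\ell-1)!$, so that
\begin{equation}\label{eq:R}
\|R^\ell\|\le\min\big(\lambda^{-\ell},\,T^\ell/\ell!\big).
\end{equation}
Put $Z^i(g)=\int_0^Tg(T-t)(\rd V^i+\lambda V^i\rd t)$ and $W^i(g)=\int_0^Tg(T-t)\rd B^i$. Equation \eqref{eq:model} reads $Z^i(g)=W^i(g)+\sum_jX_{ji}Z^j(Rg)$. Hence $Z^1(g)=\sum_{\ell,j}(X^\ell)_{j1}W^j(R^\ell g)$. Given $J$, this is a centered Gaussian family with covariance
\[
\sum_{a,b\ge0}G_{ab}\langle R^ag,R^b\tilde g\rangle,\qquad G_{ab}:=(X^{*a}X^b)_{11}.
\]
For \eqref{eq:limit}, the same formula holds with $\delta_{ab}$ in place of $G_{ab}$. Following \cite{Rota}, define
\[
S=\sum_{\ell\ge0}R^{*\ell}R^\ell,\qquad A=S^{1/2}RS^{-1/2},\qquad D=S^{-1}.
\]
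The operator $A$ is Hilbert--Schmidt with spectral radius $0$. Since $S=I+R^*SR$, it is a contraction, and
\begin{equation}\label{eq:A}
D=I-A^*A,\qquad\sum_{k\ge0}A^{*k}DA^k=I,\qquad\|A^kv\|^2=\sum_{\ell\ge k}\|R^\ell S^{-1/2}v\|^2.
\end{equation}
Let $\xi^{ij}_{00}=0$, let $\xi_{ab}^{ij}=(X^{*a}X^b)_{ij}$ if exactly one of $a,b$ is zero, and let
\[
\xi^{ij}_{ab}=\big(X^{*a}X^b-X^{*(a-1)}X^{b-1}\big)_{ij}\qquad(a,b\ge1).
\]
We write $\xi_{ab}=\xi^{11}_{ab}$ and introduce
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}:=\sum_{a,b\ge0}(X^{*a}X^b)_{ij}A^{*a}DA^b=\delta_{ij}I+\sum_{a,b\ge0}\xi^{ij}_{ab}A^{*a}A^b,\qquad\Delta:=\Gamma_{11}-I.
\end{equation}
The family $\zeta(v)=Z^1(S^{-1/2}v)$, $v\in\cH$, has covariance $I$ under $Q_T$ and $I+\Delta$ under $P_T^J$.

Choose an orthonormal basis $(e_k)$ of $\cH$ such that the $S^{-1/2}e_k$ span the polynomials. The $\zeta(e_k)$ are continuous functionals that separate paths, so they generate the Borel $\sigma$-field. We may therefore identify $P^J_T$ with the law $P_\Delta$ of a centered Gaussian sequence of covariance $I+\Delta$, and $Q_T$ with $P_0$.

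\section{Distance to the limit for critical and unstable networks ($\sigma\ge\lambda$)}\label{sec:unstable}
\subsection{Averaged law}
Our main result concerns an observer who does not know the weights.

\begin{theorem}\label{thm:av}
Assume {\rm(H1)} and {\rm(H2)}. The distance $\dav$ has threshold $N^{4/9}$ if $\sigma=\lambda$, and $N^{2/5}$ if $\sigma>\lambda$. Moreover, with $\beta=9/4$ in the first case and $\beta=5/2$ in the second,
\[
\dav(T)\le C\big(T^\beta/N+N^{-1/25}\big)\qquad\text{for all }T>0.
\]
\end{theorem}

\begin{remark}
Put $n=\sqrt T$ if $\sigma=\lambda$, and $n=T$ if $\sigma>\lambda$. The exponents can be read as follows. The recording contains about $n$ modes whose variances are off by a relative amount $T/\sqrt N$, with random signs. After averaging over $J$, each mode has an excess kurtosis of order $T^2/N$. This becomes visible when $\sqrt n\,T^2/N$ is large.
\end{remark}

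The proof rests on four lemmas. The first two are about the contraction $A$, and $n$ is as in the remark.

\begin{lemma}\label{lem:A}
For all $\lambda>0$ and $T\ge1$:
\begin{description}
\item[(A1)] $\|A\|_2^2\le CT$, and $\|A^k\|\le e^{-k}$ for $k\ge10T$.
\end{description}
If $\lambda\le1$ and $T$ is large, then also:
\begin{description}
\item[(A2)] $\|A^k\|_2^2\le Cn\sqrt{T/k}$ for all $k\ge1$.
\item[(A3)] For some integer $L\in[cT,T]$, the inequality $\|A^{2L}w\|^2\ge\frac12\|w\|^2$ holds on a subspace $F$ of finite dimension $d\ge cn$.
\end{description}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $A$ be a Hilbert--Schmidt contraction with spectral radius $0$. For every finite sequence $(c_a)_{a\ge1}$,
\[
\Big\|\sum_{a\ge1}c_aA^a\Big\|_2^2\le9\|A\|_2^2\sum_{a\ge1}|c_a|^2.
\]
\end{lemma}

The third lemma collects standard Gaussian estimates in the dimension-free form that we need.

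\begin{lemma}\label{lem:gauss}
{\rm(i)} Let $E$ be an event depending on finitely many coordinates. Put $f(M)=P_{(M+M^*)/2}(E)$ for Hilbert--Schmidt operators with $\|M\|<3/4$. For $k\le3$, the derivative $f^{(k)}(M)$, viewed as a linear form on Hilbert--Schmidt operators on $\cH^{\otimes k}$, has norm at most an absolute constant.

{\rm(ii)} If $\|\Delta\|\le1/2$, then $1-\exp(-c\|\Delta\|_2^2)\le\dtv(P_\Delta,P_0)\le C\|\Delta\|_2$.
\end{lemma}

The last lemma extends the moment method to long words. Its constants may depend on $p$.

\begin{lemma}\label{lem:words}
Fix $p\ge1$. Uniformly in $i,j$ and $1\le m\le N^{0.46}$, with all exponents summed from $1$ to $m$,
\begin{align}
\sum\Big|\E\prod_{s=1}^p(X^{a_s})_{ij}\Big|&\le C(m/N)^{p/2},\label{eq:w1}\\
\sum\big|\E[\tr X^a\,\tr X^b]\big|&\le Cm^2,\label{eq:w2}\\
\sum\Big|\E\prod_{s=1}^p\xi^{ij}_{a_sb_s}\Big|&\le C(m^2/N)^{p/2}.\label{eq:w3}
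\end{align}
Suppose in addition that $m\to\infty$, and that $(c_{ab})$ are real symmetric arrays with $|c_{ab}|\le1$ and $2m^{-2}\sum c_{ab}^2\to s^2$. Then $\frac{\sqrt N}m\sum_{a,b=1}^mc_{ab}\xi_{ab}$ converges in law to $\mathcal N(0,s^2)$.
\end{lemma}

\begin{corollary}\label{cor:mom}
Let $p$ be even, $q\in\{2,p\}$ and $m\le N^{0.46}$. For deterministic operators $B_a,B_{ab}$ of Schatten $q$-norm at most $1$,
\[
\E\Big\|\sum_{a=1}^m(X^a)_{ij}B_a\Big\|_q^p\le C\Big(\frac mN\Big)^{p/2},\qquad
\E\Big\|\sum_{a,b=0}^m\xi^{ij}_{ab}B_{ab}\Big\|_q^p\le C\Big(\frac{m^2}N\Big)^{p/2}.
\]
When $q=2$, also $\E\|\sum_{a=1}^m\tr(X^a)B_a\|_2^2\le Cm^2$. Finally, with probability $1-O(N^{-6})$,
\begin{equation}\label{eq:powers}
\|X^k\|\le N^{1+k/m}\qquad\text{for all }k\ge0.
\end{equation}
\end{corollary}
\begin{proof}
Expand $(\tr M^*M)^{p/2}$ or $\tr(M^*M)^{p/2}$, where $M$ is the sum in question, and bound the deterministic traces by H\"older's inequality. The terms $\xi^{ij}_{a0}$ and $\xi^{ij}_{0b}$ are treated separately by \eqref{eq:w1}. By \eqref{eq:w1} and Markov's inequality, all entries of $X,\dots,X^m$ have modulus at most $1$ with probability $1-O(N^{-6})$. These matrices then have norm at most $N$, and \eqref{eq:powers} follows.
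\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
(A1). For $k\ge10T$, \eqref{eq:R} and \eqref{eq:A} give $\|A^k\|^2\le\sum_{\ell\ge k}(e/10)^{2\ell}\le e^{-2k}$.

Let $M=\lceil10T\rceil$ and $\theta_k=2\pi k/T$. Let $P$ be the orthogonal projection onto the functions $g$ such that $(R^\ell g)(T)=0$ for $1\le\ell\le M$, and whose Fourier coefficients vanish for $|\theta_k|<2$. Its kernel has dimension $r\le CT$. For such $g$ and $\ell$, the function $R^\ell g$ vanishes at both endpoints, so its Fourier coefficients are those of $g$ divided by $(\lambda+\mathrm i\theta_k)^\ell$. As $\|R\|_2^2\le T/(2\lambda)$,
\[
\tr P(S-I)P=\sum_{\ell\ge1}\|R^\ell P\|_2^2\le\sum_{|\theta_k|\ge2}\frac1{\theta_k^2-1}+\|R\|_2^2\sum_{\ell\ge M}\|R^\ell\|^2\le CT.
\]
If $s_1\ge s_2\ge\cdots$ are the eigenvalues of $S-I$, the min-max principle yields
\[
\|A\|_2^2=\tr(I-S^{-1})=\sum_i\frac{s_i}{1+s_i}\le r+\tr P(S-I)P\le CT.
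\]

(A2). For $\lambda<1$ this follows from (A1). Let $\lambda=1$. Then $\|R\|\le1$, so $S\ge(j+1)R^{*j}R^j$, that is, $\|R^jS^{-1/2}\|^2\le1/(j+1)$. Moreover, for $r\ge1$,
\[
\|R^r\|_2^2\le T\int_0^\infty\Big(\frac{e^{-t}t^{r-1}}{(r-1)!}\Big)^2\rd t=T\binom{2r-2}{r-1}2^{1-2r}\le\frac{CT}{\sqrt r}.
\]
Splitting $\ell=r+j$ with $j=\lfloor\ell/2\rfloor$ gives $\|R^\ell S^{-1/2}\|_2^2\le CT\ell^{-3/2}$. By \eqref{eq:A}, $\|A^k\|_2^2\le CT/\sqrt k$.

(A3). Let $\theta=T^{-1/2}$ if $\lambda=1$, and $\theta^2=(1-\lambda^2)/2$ if $\lambda<1$. Let $F_0$ be the span of the functions $\sin(\theta_kt)\one_{[0,T/2]}(t)$ with $0<\theta_k\le\theta$. Its dimension is at least $cn$. A unit vector $g\in F_0$, extended by zero, belongs to $H^1(\R)$ and satisfies $\|g'\|\le\theta$.

By Plancherel's identity and Jensen's inequality, the convolution of $g$ with the kernel of $R^\ell$ has norm at least $(\lambda^2+\theta^2)^{-\ell/2}$ in $L^2(\R)$. Its restriction to $(T,\infty)$ involves only the kernel on $(T/2,\infty)$, whose integral is at most $e^{-\lambda T/4}(2/\lambda)^\ell$. Hence, for a small $c_1\in(0,1]$ and as $T\to\infty$,
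\[
\|R^\ell g\|\ge(\lambda^2+\theta^2)^{-\ell/2}-o(1),\qquad 0\le\ell\le c_1T.
\]
Thus $\langle g,Sg\rangle\ge c_1T/4$ if $\lambda=1$, and $\langle g,Sg\rangle\ge e^{cT}$ if $\lambda<1$. In both cases, $L=\lfloor c_2T\rfloor$ with $c_2$ small gives
\[
\sum_{\ell<2L}\|R^\ell g\|^2\le2L\lambda^{-4L}\le\tfrac12\langle g,Sg\rangle.
\]
By \eqref{eq:A} we can take $F=S^{1/2}F_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $h=\|A\|_2$ and $D=I-A^*A$. For $|z|=1$, put $B=zA$, $U=U(z)=\sum_{r\ge1}B^r$ and $x=\|D^{1/2}U\|_2$. Since $BU=U-B$,
\[
x^2=\|U\|_2^2-\|U-B\|_2^2=2\operatorname{Re}\tr(B^*U)-h^2.
\]
Now $B^*U=B^*B+B^*B^2+(I-D)UB$. The operator $UB$ is trace class with spectral radius $0$. By Lidskii's theorem \cite{Simon}, its trace is the sum of its eigenvalues, hence zero. It follows that $x^2\le3h^2+2hx$, so $x\le3h$.

For $k\ge0$, the $k$-th Fourier coefficient of $z\mapsto(\sum_ac_az^{-a})D^{1/2}U(z)$ is $D^{1/2}A^k\sum_ac_aA^a$. Bessel's inequality and $\sum_kA^{*k}DA^k=I$ conclude the proof.
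\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We work in the finite-dimensional space on which $E$ depends. Let $h=\one_E*\mathcal N(0,I/4)$. For a multi-index $\alpha$, $\partial^\alpha h(x)=2^{|\alpha|}\E[\one_E(x+\chi/2)H_\alpha(\chi)]$, where $\chi$ is standard Gaussian and $H_\alpha$ is a Hermite polynomial. By Bessel's inequality, the tensor $\nabla^rh(x)$ has Euclidean norm at most $2^r\sqrt{r!}$.

Next, $f(M)=\E h(\chi_M)$, where $\chi_M$ is Gaussian with covariance $\frac34I+\frac12(M+M^*)$. The heat equation gives $f^{(k)}(M)=2^{-k}\E\nabla^{2k}h(\chi_M)$. This proves (i), and the upper bound in (ii) follows.

For the lower bound, let $d_i$ be the eigenvalues of $\Delta$. Then $1-\dtv(P_\Delta,P_0)$ is at most the Hellinger affinity $\prod_i\big(2\sqrt{1+d_i}/(2+d_i)\big)^{1/2}\le\exp(-c\sum_id_i^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
A \emph{word} is a sequence of letters in $\{1,\dots,N\}$. Each step $x\to y$ uses a directed edge and carries the factor $X_{yx}$. The entry $(X^a)_{ij}$ is a sum over words of $a$ steps from $j$ to $i$. For $a,b\ge1$, $\xi^{ij}_{ab}$ is a sum over \emph{pairs} of words of $a$ and $b$ steps, starting from $i$ and $j$ and having the same last letter. If the two words have the same last edge, its factor $X_{yx}^2$ is replaced by the \emph{centered factor} $X_{yx}^2-1/N$. For \eqref{eq:w2} we fix $i,j$ and consider $(X^a)_{ii}(X^b)_{jj}$.

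In every case we must sum absolute expectations over \emph{sentences} of at most $2p$ words. Each word has at most $m$ steps and starts from a prescribed \emph{root}, $i$ or $j$.

An edge used $s$ times, with $t$ centered factors, contributes $N^{-s/2}\E[J_{11}^{s-2t}(J_{11}^2-1)^t]$. This vanishes if $s=1$ or $(s,t)=(2,1)$, and we discard such sentences. Otherwise, with $\mu_s=\E\max(1,|J_{11}|)^s$ and because $K^3\le\sqrt N$, its modulus is at most
\begin{equation}\label{eq:edge}
\min\big(N^{-1},\ \mu_sN^{-s/2}\big).
\end{equation}

\emph{Reduction to arcs.} Mark the roots, the last letters of the words, and all letters having two distinct incoming or two distinct outgoing edges. Cutting the words at the marked letters produces $k\le2pm$ \emph{segments}. An unmarked letter has exactly one incoming and one outgoing edge. An edge therefore determines both the segment containing it and its position there.

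Call the distinct segments \emph{arcs}, and let $r$ be their number. Each is used at least twice, so $r\le k/2$. Let $v$ be the number of marked letters other than roots.

We claim that at least four segments end at each of these $v$ letters. This is clear if the letter has two incoming edges. It is also clear if it has two outgoing edges, since no word starts there. In the remaining case it is the last letter of a pair, and its only incoming edge carries a centered factor. That edge is used at least three times. Exactly three uses would leave exactly one departure from the letter, hence an edge used once. This proves the claim. So, if at least $f$ segments end at roots,
\begin{equation}\label{eq:four}
k\ge4v+f.
\end{equation}

\emph{Counting.} Read the segments in order and sort them into three types: those that reach a new marked letter other than a root; those that repeat the first arc that left their starting letter; and all others. There are $v$ segments of the first type. There are at least $v-p$ of the second, because at most $p$ of the $v$ letters have no outgoing arc, and every arc is repeated.

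A segment of the third type is an old arc, or a new arc to a known marked letter, which leaves at most $4k$ choices. We also record the types and the ends of the words. Up to the names of the letters and the lengths of the arcs, there are thus at most $6^k(4k)^{k-2v+p}$ sentences with given $k$ and $v$.

The lengths can be chosen in at most $\binom{2pm}r\le e^k(2pm/k)^r$ ways. Use the second bound of \eqref{eq:edge} for the first edge of each arc, and the first bound for its other edges. The latter factors cancel the choices of the unmarked letters. Since $\mu_s\le\mu_k^{s/k}$, the sum over the names is at most $\mu_kN^{v-k/2}$. The sentences with given $(k,v,r)$ therefore contribute at most
\begin{equation}\label{eq:count}
C^k\mu_k\Big(\frac{k^2}N\Big)^{k/2-v}\Big(\frac{2pm}k\Big)^r.
\end{equation}

We have $k\le2pm\le\sqrt N$. By \eqref{eq:four} and $r\le k/2$, for fixed $f$ the bound \eqref{eq:count} is at most $C^k\mu_kN^{-f/4}(m/\sqrt N)^{k/2}$. Also $\mu_k\le\mu_{k_0}K^{k-k_0}$ and $K^2m/\sqrt N\to0$. For fixed $k_0$, the sum over $v$, $r$ and $k\ge k_0$ is consequently at most
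\[
CN^{-f/4}(m/\sqrt N)^{k_0/2}.
\]
Taking $f=k_0=p$ gives \eqref{eq:w1}. Taking $f=0$ and $k_0=2p$ gives \eqref{eq:w3}. For \eqref{eq:w2}, each root has an incoming edge, used at least twice. We take $f=k_0=4$ if $i\ne j$ and $f=k_0=2$ if $i=j$, and we sum over $i,j$.

\emph{Convergence in law.} Consider the $p$-th moment of $\sum c_{ab}\xi_{ab}$. By the preceding bounds, all sentences together contribute $o((m^2/N)^{p/2})$, except those with $k=2p$, $v=p/2$ and $r=p$. In these, $p$ is even and every word is an arc used twice. Each of the $v$ letters ends exactly two pairs. A pair cannot use the same arc twice, since its last edge would have $(s,t)=(2,1)$.

Such a sentence is thus described by a perfect matching of the $p$ pairs and, for each matched couple, by two lengths $(a,b)\neq(1,1)$ and the choice of whether the second pair uses the two arcs in the same or in the opposite order. The sum over the names is $N^{-p/2}(1+O(m^2/N))$. Up to $o((m^2/N)^{p/2})$, the moment is therefore $(p-1)!!\,(2\sum c_{ab}^2/N)^{p/2}$ for even $p$, and $0$ for odd $p$.
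\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:av}]
By monotonicity we may assume $N^{1/4}\le T\le N^{9/20}$. Set $m=\lceil30T\rceil$, $\eps=10^{-3}$, and
\[
\psi=\sqrt{T/N},\qquad\omega=\sqrt{nT/N},\qquad\phi=T/\sqrt N,\qquad\Theta=\sqrt n\,T^2/N.
\]
Then $\psi\le\omega\le\phi\le N^{-1/20}$. We must prove that $\dav\le C(\Theta+N^{-1/25})$ when $\Theta\le1$, and that $\dav\to1$ when $\Theta\to\infty$. By (A2),
\begin{equation}\label{eq:sums}
\sum_{k=1}^{m+2}\|A^k\|_2\le CT\sqrt n,\qquad\sum_{k=1}^{m+1}\|A^k\|_2^2\le CTn.
\end{equation}

\medskip\noindent\textbf{Part 1: a priori bounds.}
Define $Y_{ij}=\sum_{k\ge0}(X^k)_{ij}A^k$. These operators are the blocks of $(I-X\otimes A)^{-1}$. They commute with each other and with $A$, and $\Gamma_{ij}=\sum_kY_{ki}^*DY_{kj}$.

Let $\cG$ be the event that \eqref{eq:powers} holds, that $\|(G_{ab})_{0\le a,b\le2m}\|\le2$, and that for all $i,j$
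\begin{equation}\label{eq:good}
\|Y_{ij}-\delta_{ij}I\|\le N^\eps\psi,\qquad\|Y_{ij}-\delta_{ij}I\|_2\le N^\eps\omega,\qquad\|\Gamma_{ij}-\delta_{ij}I\|\le N^\eps\phi.
\end{equation}
We claim that
\begin{equation}\label{eq:apriori}
\P(\cG^c)\le N^{-5},\qquad\E[\one_\cG\|\Delta\|_2]\le C\sqrt n\,\phi.
\end{equation}
Every series below is indexed by at most three exponents. Under \eqref{eq:powers}, (A1) shows that a term whose largest exponent is $k\ge m/2$ has norm at most $N^Ce^{-k/2}$. Such terms total $O(e^{-cT})$, and we drop them whenever convenient.

For $a+b\ge1$ we have $\|A^{*a}A^b\|_p\le\|A\|_p\le(CT)^{1/p}$. The two operator norm bounds in \eqref{eq:good} then follow from Corollary~\ref{cor:mom}, with $q=p$ large, and Markov's inequality. If $A$ is replaced in \eqref{eq:Gamma} by the backward shift on $\R^{2m+1}$, then $\Gamma_{11}$ becomes $(G_{ab})_{a,b\le2m}$. The same argument therefore bounds this matrix.

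For the Hilbert--Schmidt norms, group the terms whose largest exponent lies in $[\ell,2\ell)$, for $\ell=1,2,4,\dots$ up to $m$. By the corollary and (A2), their $L^p$ norms add up to at most
\[
C\sum_\ell\sqrt{\ell/N}\,\sqrt n\,(T/\ell)^{1/4}\le C\omega\quad\text{for }Y_{ij}-\delta_{ij}I,
\]
and to at most $C\sum_\ell(\ell/\sqrt N)\sqrt n\,(T/\ell)^{1/4}\le C\sqrt n\,\phi$ for $\Delta$. This proves \eqref{eq:apriori}.

The bounds \eqref{eq:good} survive a change of one entry. Add $x$ to $X_{ij}$, with $|x|\le2K/\sqrt N$, and put $\kappa=xA(I-xAY_{ji})^{-1}$. Then $Y_{kl}$ increases by $Y_{ki}\kappa Y_{jl}$, and $\Gamma_{kl}$ by
\[
\Gamma_{ki}\kappa Y_{jl}+(\kappa Y_{jk})^*\Gamma_{il}+(\kappa Y_{jk})^*\Gamma_{ii}\kappa Y_{jl}.
\]
On $\cG$ we have $\|\kappa\|\le CK/\sqrt N=o(\psi)$ and $\|\kappa\|_2\le CK\psi=o(\omega)$. Let $\cG_{ij}$ be the event that all the bounds \eqref{eq:good} hold with doubled right-hand sides for every value of $X_{ij}$ in $[-K/\sqrt N,K/\sqrt N]$. It is independent of $X_{ij}$, and we have just shown that $\cG\subset\cG_{ij}$.

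\medskip\noindent\textbf{Part 2: interpolation.}
Assume $\Theta\le1$, and let $f$ be as in Lemma~\ref{lem:gauss}. Events depending on finitely many coordinates determine the total variation distance. On $\cG$ we have $f(\Delta)-f(0)=\int_0^1f'(s\Delta)[\Delta]\,\rd s$. It is therefore enough to show, uniformly in $f$ and $s\in[0,1]$, that
\begin{equation}\label{eq:goal}
\big|\E\,\one_\cG f'(s\Delta)[\Delta]\big|\le C(\Theta+N^{-1/25}).
\end{equation}
Write $y_i=Y_{i1}$, $w_j=Ay_j$, $u_{ij}=y_i^*w_j$ and $\Omega=\sum_jw_j^*w_j$. From $\Gamma_{11}=\sum_iy_i^*y_i-\Omega$ and $y_i=\delta_{i1}I+\sum_jX_{ij}w_j$ we obtain
\begin{equation}\label{eq:div}
\Delta=(y_1-I)^*+\sum_{i,j}X_{ij}u_{ij}-\Omega.
\end{equation}
Fix $i,j$. Let $\partial=\partial/\partial X_{ij}$, $w=w_j$, $u=u_{ij}$ and $q=AY_{ji}$. Since $\partial Y_{kl}=Y_{ki}AY_{jl}$,
\begin{equation}\label{eq:der}
\begin{aligned}
\partial u&=(Y_{ii}w)^*w+y_i^*qw,&\partial^2u&=2(Y_{ii}qw)^*w+2(Y_{ii}w)^*qw+2y_i^*q^2w,\\
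\partial\Delta&=\Gamma_{1i}w+\text{adjoint},\quad&\partial^2\Delta&=(2\Gamma_{1i}qw+w^*\Gamma_{ii}w)+\text{adjoint}.
\end{aligned}
\end{equation}
Put $F_{ij}=f'(s\Delta)[u_{ij}]$. On $\cG_{ij}$, Taylor's formula in the variable $X_{ij}$ gives
\[
\big|\E_{ij}[X_{ij}F_{ij}]-N^{-1}\E_{ij}[\partial F_{ij}]\big|\le CN^{-3/2}\sup|\partial^2F_{ij}|.
\]
Here $\E_{ij}$ integrates over $X_{ij}$, and the supremum is over $|X_{ij}|\le K/\sqrt N$. Lemma~\ref{lem:gauss} yields
\[
|\partial^2F_{ij}|\le C\big(\|\partial^2u\|_2+\|\partial u\|_2\|\partial\Delta\|_2+\|u\|_2\|\partial^2\Delta\|_2+\|u\|_2\|\partial\Delta\|_2^2\big).
\]
In each product of \eqref{eq:der}, we bound one factor $w$ in Hilbert--Schmidt norm and the others in operator norm. We have $\|w_j\|_2\le2N^\eps\omega$ for $j\ne1$, and $\|w_1\|_2\le C\sqrt T$. Up to factors $CN^{6\eps}$, the resulting bounds are
\[
\begin{array}{l|ccccc|c}
 &\|u\|_2&\|\partial u\|_2&\|\partial^2u\|_2&\|\partial\Delta\|_2&\|\partial^2\Delta\|_2&|\partial^2F_{ij}|\\ \hline
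\rule{0pt}{13pt}1,i,j\text{ distinct}&\psi\omega&\psi\omega&\psi^2\omega&\phi\omega&\psi\omega&\psi^2\omega+\psi\phi\omega^2\\
j\neq1,\ i\in\{1,j\}&1&1&1&1&1&1\\
j=1\ne i&\phi&\sqrt T&\phi&\phi\sqrt T&\sqrt T&\phi T\\
i=j=1&\sqrt T&\sqrt T&\sqrt T&\sqrt T&\sqrt T&T^{3/2}
\end{array}
\]
After summation over $i,j$, the Taylor errors are at most
\[
CN^{6\eps}\big(\phi\omega+\Theta\omega+N^{-1/2}+\phi^2+\psi^3\big)\le CN^{6\eps}\phi\le CN^{-1/25}.
\]
On $\cG_{ij}$, both $F_{ij}$ and $\partial F_{ij}$ are $O(N)$. Replacing $\one_\cG$ by $\one_{\cG_{ij}}$ and back thus costs $O(N^{-2})$ in total.

We now introduce
\[
\tau=\sum_{r\ge1}\tr(X^r)A^r,\qquad\Xi=\sum_{i,j}y_i^*AY_{ji}w_j,\qquad\cK=\sum_{i,j}u_{ij}\otimes\Gamma_{1i}w_j.
\]
Since $\sum_iY_{ii}=NI+\tau$, formula \eqref{eq:der} gives $\sum_{i,j}\partial u_{ij}/\partial X_{ij}=(NI+\tau)^*\Omega+\Xi$. After division by $N$, the leading term cancels the term $-\Omega$ in \eqref{eq:div}. As $f$ depends only on the symmetric part of its argument, $f''[u_{ij}\otimes\partial\Delta]=2f''[u_{ij}\otimes\Gamma_{1i}w_j]$. Using Lemma~\ref{lem:gauss} and $\|y_1-I\|_2\le N^\eps\omega$, we arrive at
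\begin{equation}\label{eq:three}
\big|\E\,\one_\cG f'(s\Delta)[\Delta]\big|\le\frac CN\,\E\Big[\one_\cG\big(\|\Omega\tau\|_2+\|\Xi\|_2+\|\cK\|_2\big)\Big]+CN^{-1/25}.
\end{equation}

\medskip\noindent\textbf{Part 3: the three remaining terms.}
We show that each of the three expectations in \eqref{eq:three} is $O(T^2\sqrt n)$, which proves \eqref{eq:goal}.

By \eqref{eq:A} and commutativity, $\Omega=\sum_{k\ge1}A^{*k}\Gamma_{11}A^k$. Hence $\|\Omega\tau\|_2\le2\sum_{k\ge1}\|A^k\tau\|_2$ on $\cG$. By Corollary~\ref{cor:mom} and \eqref{eq:sums}, the expectation is at most $Cm\sum_{k\le m}\|A^k\|_2+O(e^{-cT})\le CT^2\sqrt n$.

Next,
\[
\Xi=\sum_{b\ge0}\ \sum_{0\le a\le l}G_{lb}\,A^{*a}A^{l-a+b+2},\qquad G_{lb}=\delta_{lb}+\sum_{k=0}^{\min(l,b)}\xi_{l-k,b-k},
\]
and we may restrict to $l,b\le m$. The terms $\delta_{lb}$ contribute at most $(m+1)\sum_{b\le m}\|A^{b+2}\|_2$. For fixed $a$ and $k$, the remaining sum over $l,b$ is a combination of distinct variables $\xi$, with coefficients of Hilbert--Schmidt norm at most $\|A^{k+2}\|_2$. By Corollary~\ref{cor:mom}, its expected norm is at most $C\phi\|A^{k+2}\|_2$. Summing over $a,k$ and using \eqref{eq:sums} gives the bound for $\Xi$.

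Finally $\cK=\cK_1\cK_2$ on $\cH\otimes\cH$, where
\begin{align*}
\cK_1&=\sum_iy_i^*\otimes\Gamma_{1i}=\sum_aA^{*a}\otimes\sum_{b,l}G_{b,a+l}A^{*b}DA^l,\\
\cK_2&=\sum_jw_j\otimes w_j=\sum_{a,b}G_{ab}A^{a+1}\otimes A^{b+1}.
\end{align*}
Restrict again to $a,b,l\le m$. By \eqref{eq:A}, the map $v\mapsto(D^{1/2}A^lv)_{l\ge0}$ is an isometry. For each $a$, the inner sum in $\cK_1$ therefore has norm at most that of $(G_{b,a+l})_{b,l\le m}$, which is at most $2$ on $\cG$. So $\|\cK_1\|\le CT$.

Let $\mathcal T$ map $(c_a)\in\R^{m+1}$ to $\sum_ac_aA^{a+1}$ in the Hilbert space of Hilbert--Schmidt operators. The tensor $\cK_2$ is identified with $\mathcal TG\mathcal T^*$, where $G=(G_{ab})_{a,b\le m}$. Lemma~\ref{lem:poly} and (A1) give $\|\mathcal T\|\le C\sqrt T$, while \eqref{eq:sums} gives $\|\mathcal T\|_2\le C\sqrt{Tn}$. Thus $\|\cK_2\|_2\le CT\sqrt n$, and $\|\cK\|_2\le CT^2\sqrt n$ on $\cG$.

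\medskip\noindent\textbf{Part 4: a kurtosis test.}
We first construct a deterministic, finitely supported measure $\pi$ on the unit vectors of $\cH$, of total mass $|\pi|\ge cn$, such that
\begin{equation}\label{eq:frame}
\int vv^*\,\pi(\rd v)\le I,\qquad\sum_{a,b=1}^m\langle A^av,A^bv\rangle^2\ge cT^2\quad\text{on the support of }\pi.
\end{equation}
Take $L$, $F$ and $d$ from (A3). For $v$ in the complexification of $\cH$, let $\rho(v)$ be the operator norm of the map $(c_a)\in\mathbb C^{2L}\mapsto\sum_{a=1}^{2L}c_aA^av$. This is a seminorm, and $\rho(v)^2\le2L\|v\|^2$.

For $w$ in an orthonormal basis of $F$, and $z$ uniform among the $3L$-th roots of unity, put $v_{w,z}=L^{-1/2}\sum_{j=0}^{L-1}z^jA^jw$. Choose $c_a=z^a/\sqrt{2L}$. For $L\le r\le2L$, the coefficient of $z^r$ in $\sum_ac_aA^av_{w,z}$ is $A^rw/\sqrt2$. Parseval's identity and (A3) then give $\E_z\,\rho(v_{w,z})^2\ge L/4$.

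Let $\nu$ be the sum over $w$ of the laws of $\operatorname{Re}v_{w,z}$ and of $\operatorname{Im}v_{w,z}$. If $P_F$ is the projection onto $F$, then
\[
\int vv^*\rd\nu=\frac1L\sum_{j<L}A^jP_FA^{*j}\le I,\qquad\int\|v\|^2\rd\nu\le d,\qquad\int\rho(v)^2\rd\nu\ge\frac{dL}8.
\]
Consequently the set $\{v\neq0:\rho(v)^2\ge L\|v\|^2/16\}$ has mass at least $d/32$ for $\|v\|^2\nu(\rd v)$. Restrict this measure to that set, and let $\pi$ be its image under $v\mapsto v/\|v\|$. The double sum in \eqref{eq:frame} is at least $\rho(v)^4$, so \eqref{eq:frame} holds.

Put $\delta_v=\langle v,\Delta v\rangle=\sum_{a,b}\xi_{ab}\langle A^av,A^bv\rangle$. By Corollary~\ref{cor:mom}, the terms with $ab=0$ or $\max(a,b)>m$ are $o(\phi)$ in probability. Apply the last assertion of Lemma~\ref{lem:words} along subsequences; by \eqref{eq:frame}, every limiting variance is at least $c$. For fixed $\eta>0$ we get $\P(|\delta_v|<\eta\phi)\le C\eta+o(1)$, uniformly on the support of $\pi$. Markov's inequality for $\pi\{v:|\delta_v|<\eta\phi\}$ yields
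\begin{equation}\label{eq:lower}
\P\Big(\int\delta_v^2\,\pi(\rd v)\ge\tfrac12\eta^2\phi^2|\pi|\Big)\ge1-C\eta-o(1).
\end{equation}

Consider the statistic
\[
\cS=\int\big(\zeta(v)^4-6\zeta(v)^2+3\big)\,\pi(\rd v),
\]
whose definition does not involve $J$. Under $P_\Delta$ its mean is $3\int\delta_v^2\,\rd\pi$. The integrand is an even polynomial, so Wick's formula and \eqref{eq:frame} give, for $\|\Delta\|\le1/2$,
\[
\operatorname{Var}_{P_\Delta}\cS\le C\iint\langle v,(I+\Delta)v'\rangle^2\,\pi(\rd v)\pi(\rd v')\le C|\pi|.
\]
By Chebyshev's inequality, the event $\{\cS\ge\frac34\eta^2\phi^2|\pi|\}$ has $P_0$-probability at most $C\eta^{-4}\Theta^{-2}$. Its $P_\Delta$-probability is at least $1-C\eta^{-4}\Theta^{-2}$ whenever $\cG$ and the event in \eqref{eq:lower} both hold. If $\Theta\to\infty$, it follows that $\liminf\dav\ge1-C\eta$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

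\begin{remark}[Range of the central limit theorem for powers of $J$]\label{rem:krylov}
Assume {\rm(H2)}, let $x$ be a standard Gaussian vector of $\R^N$ independent of $J$, and put $U_\ell=(\sigma\sqrt N)^{-\ell}(J^\ell x)_1$. The key lemma of \cite{FST} is a central limit theorem for a fixed number of such variables. For integer $T$, the total variation distance between $(U_0,\dots,U_T)$ and a standard Gaussian vector has threshold $N^{2/5}$.

Indeed, given $J$, this vector is Gaussian with covariance $(G_{ab})_{a,b\le T}$. This matrix is $\Gamma_{11}$ when $A$ is the backward shift on $\R^{T+1}$. That nilpotent contraction satisfies {\rm(A1)--(A3)} with $n=T$ and $L=\lfloor T/4\rfloor$, and the proof above uses nothing else about $A$.
\end{remark}

\subsection{Quenched law}
An observer who knows the weights knows the signs of the $\delta_v$, and needs a shorter recording.

\begin{theorem}\label{thm:qu}
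Assume {\rm(H1)} and {\rm(H2)}. The distance $\dqu$ has threshold $N^{2/5}$ if $\sigma=\lambda$, and $N^{1/3}$ if $\sigma>\lambda$.
\end{theorem}
\begin{proof}
We may again assume $N^{1/4}\le T\le N^{9/20}$. The quantity $n\phi^2$ equals $T^{5/2}/N$ in the first case and $T^3/N$ in the second. If it tends to $0$, then $\dqu\to0$ by \eqref{eq:apriori} and Lemma~\ref{lem:gauss}(ii). By \eqref{eq:frame},
\[
\int\delta_v^2\,\rd\pi\le\int\|\Delta v\|^2\rd\pi\le\|\Delta\|_2^2.
\]
If $n\phi^2\to\infty$, then \eqref{eq:lower} shows that $\|\Delta\|_2\to\infty$ in probability, and Lemma~\ref{lem:gauss}(ii) gives $\dqu\to1$.
\end{proof}

\section{Distance to the limit for stable networks ($\sigma<\lambda$)}\label{sec:stable}
In a stable network only short words matter, and knowing the weights does not change the threshold.

\begin{theorem}\label{thm:stable}
Assume {\rm(H1)}, {\rm(H2)} and $\sigma<\lambda$. Both $\dav$ and $\dqu$ have threshold $N$.
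\end{theorem}
\begin{proof}
We may assume $T\ge1$. Since $\dav\le\dqu$, it suffices to treat $\dqu$ below the threshold and $\dav$ above it.

\medskip\noindent\textbf{Part 1: $T/N\to0$.}
Let $\Sigma=\sum_{a,b}\lambda^{-a-b}|\xi_{ab}|$ and $m=\lceil N^{1/4}\rceil$. For $a,b\le m$, Lemma~\ref{lem:words} gives $\E|\xi_{ab}|\le C(a+b)/\sqrt N$. Under \eqref{eq:powers}, the other terms total $O(e^{-cm})$, because $\lambda>1$. Hence $\sqrt N\,\Sigma$ is tight.

By \eqref{eq:R} and \eqref{eq:A}, $\|A^k\|\le C\lambda^{-k}$. Together with (A1), this gives $\|\Delta\|\le C\Sigma$ and $\|\Delta\|_2\le C\sqrt T\,\Sigma$ for all $T\ge1$. Lemma~\ref{lem:gauss}(ii) shows that $\dqu\to0$.

\medskip\noindent\textbf{Part 2: $T/N\to\infty$.}
Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi'\|^2+\lambda^2\|\varphi\|^2=1$. Its norm $\kappa=\|\varphi\|$ can be taken as small as we wish. Put $h=\varphi'+\lambda\varphi$ and $g=h'+\lambda h$, so that $Rg=h$ and $R^2g=\varphi$. The numbers $\rho_{ab}=\langle R^ag,R^bg\rangle$ satisfy
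\[
\rho_{01}=\lambda,\qquad\rho_{11}=1,\qquad\rho_{02}=-1+2\lambda^2\kappa^2,\qquad|\rho_{ab}|\le C\kappa\lambda^{-a-b}\quad(a+b\ge3).
\]
The last bound follows from $\|R^bg\|\le\lambda^{2-b}\kappa$ for $b\ge2$, and from the integration by parts $\rho_{0b}=\langle h,2\lambda R^bg-R^{b-1}g\rangle$.

The same relations hold for the translates $g_j=g(\cdot-j)$, $0\le j<M=\lfloor T\rfloor$. Let $\cS=M^{-1}\sum_jZ^1(g_j)^2$. For $v=S^{1/2}g$ we have $\langle A^av,A^bv\rangle=\sum_{k\ge0}\rho_{a+k,b+k}$, and likewise for each $g_j$. Therefore \eqref{eq:Gamma} gives
\[
\E_{P_\Delta}\cS-\E_{P_0}\cS=2\lambda\xi_{01}-2\xi_{02}+\xi_{11}+O(\kappa\Sigma).
\]
Up to an error that tends to $0$ in probability,
\[
\sqrt N\,(2\lambda\xi_{01}-2\xi_{02}+\xi_{11})=2\lambda J_{11}+\frac1{\sqrt N}\sum_{j=2}^N\big(J_{1j}^2-1-2J_{1j}J_{j1}\big).
\]
This converges in law to the sum of $2\lambda J_{11}$ and an independent Gaussian variable of variance at least $4$. The limit has a bounded density. Given $\eta>0$, the tightness of $\sqrt N\,\Sigma$ allows us to choose $\kappa$ so that
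\[
\P\big(|\E_{P_\Delta}\cS-\E_{P_0}\cS|\ge\eta/\sqrt N\big)\ge1-C\eta-o(1).
\]

The $g_j$ are orthogonal and $\|S\|\le C$. When $\|\Delta\|\le1/2$, the covariance matrix of $(Z^1(g_j))_j$ thus has norm at most $C\|g\|^2$, under $P_\Delta$ as under $P_0$. The variance of $\cS$ is then at most $C\|g\|^4/T=o(1/N)$. The event $\{|\cS-\E_{P_0}\cS|\ge\eta/(2\sqrt N)\}$ and Chebyshev's inequality give $\liminf\dav\ge1-C\eta$, for every $\eta>0$.
\end{proof}

\begin{remark}
The theorems determine the order of the recording time for one neuron of a network started at rest. They do not give the limiting distance when $T$ is a constant multiple of the threshold, and other initial laws are not treated here.
\end{remark}

\end{document}
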